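# Removing the fractional step from the dual proximal algorithm: a sharp threshold and the exact local order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual proximal algorithm of El Haffari and Roubi minimizes the largest of $m$ ratios. Each iteration solves a regularized parametric problem and then a single-ratio fractional program. We study how far the second problem can be replaced by the quotient of the primal-dual pair that the first one provides. We consider convex problems on compact sets, with denominators in $[\delta,\Delta]$ and exact subproblem solutions. If $\Delta\le2\delta$, the resulting algorithm converges globally for every regularization parameter $\alpha>0$. The constant $2$ is sharp: for every larger ratio and every $\alpha$, the algorithm cycles on some linear problem. If $2<\Delta/\delta\le5/2$, a parameter of order $m\delta$ times the initial gap is sufficient, and in the worst case necessary. If $\Delta/\delta\ge40$, no parameter guarantees convergence. On every linear problem over a polytope, however, the algorithm converges locally with R-order at least $(1+\sqrt5)/2$. This order is attained on an example where the original algorithm is only linear.

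**Mathematics Subject Classification.** 90C32, 90C47, 49M29, 49M37.

**Keywords.** Generalized fractional programs, dual algorithms, proximal point algorithm, cycling, order of convergence.

## 1. Introduction

We consider the problem

$$(P)\qquad \lambda_*=\min_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, the functions $f_i,g_i$ are continuous, and $0<\delta\le g_i\le\Delta$ on $X$. We put $\kappa=\Delta/\delta$.

Dinkelbach's method [6] was extended to several ratios in [5]; see also [2, 4]. Proximal terms in the primal variable were added in [9, 13].

A dual algorithm was given by Barros, Frenk, Schaible and Zhang [1]. El Haffari and Roubi [7] regularized it and proved convergence, with a linear rate for a class containing the linear problems. Bundle versions appear in [3].

Besides its parametric problem, each iteration in [7] solves a fractional program. The conclusion of [7] asks whether this step can be avoided by using the primal and dual solutions of the parametric problem. The direct way to do so is to take their quotient as the next parameter.

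Without regularization, this update is a Newton step for the parametric value function. Newton's method converges globally when the slopes of the function differ by a factor smaller than $2$, which is an elementary fact. Gugat [8] obtained superlinear convergence with a safeguarded method based on unregularized subproblems. Lin, Chen and Sheu [11] use augmented Lagrangian iterations as the inner loop of an interval-type method. In the situation of [7], only one proximal step is taken per parameter, so the function changes at every iteration and the analysis of Newton's method does not apply. We know of no earlier analysis of this case.

The aim of this paper is to find the limits of the quotient update. It converges on all convex problems, for all $\alpha>0$, if and only if $\kappa\le2$. Just above this threshold, a regularization proportional to $m$ restores convergence. Far above it, regularization can itself cause failure: on one linear problem, the algorithm converges for $\alpha=0$ but cycles from most starting points for every large $\alpha$. These results are collected in Corollary 5.3.

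Locally, dropping the fractional step improves the rate. On linear problems the order rises to at least $(1+\sqrt5)/2$, with no uniqueness or nondegeneracy assumption, and a simple safeguard leaves only finitely many fractional steps.

## 2. The dual proximal algorithm

As in [7], we assume that the $f_i$ are convex and that one of the following holds:

- **(C1)** the $f_i$ are nonnegative and the $g_i$ are concave;
- **(C2)** the $g_i$ are affine.

The problem is *linear* if all $f_i,g_i$ are affine and $X$ is a polytope.

Let $\Sigma$ be the unit simplex of $\mathbb R^m$, with vertices $e_1,\dots,e_m$. For $y\in\Sigma$, set

$$c(y)=\min_{x\in X}\frac{y^\top f(x)}{y^\top g(x)},\qquad \phi(\lambda,y)=\min_{x\in X}y^\top\big(f(x)-\lambda g(x)\big).$$

We use the following facts [1], [7, Lemmas 5.1 and 5.2]. The function $c$ is continuous, $\max_\Sigma c=\lambda_*$, $\phi(c(y),y)=0$, and

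$$\delta(\mu-\lambda)\le\phi(\lambda,y)-\phi(\mu,y)\le\Delta(\mu-\lambda)\qquad(\lambda\le\mu).\tag{2.1}$$

Hence $\phi(\lambda_*,\cdot)\le0$, with equality exactly on the dual solution set $\Gamma^*=\operatorname{argmax}_\Sigma c$.

In exact form, the method of [7] reads as follows.

**Algorithm 2.1.** Choose $y_0\in\Sigma$. At iteration $k$, compute $c_k=c(y_k)$, and let $y_{k+1}$ maximize $\phi(c_k,y)-\alpha_k\|y-y_k\|^2$ over $\Sigma$.

If $\sum1/\alpha_k=\infty$, then $c_k\to\lambda_*$ and the cluster points of $\{y_k\}$ lie in $\Gamma^*$ [7, Theorem 5.11 and Proposition 5.12]. The linear rate of [7, Theorem 5.14] is proved for small $\alpha_k$ under the assumption

$$(H)\qquad -\phi(\lambda_*,y)\ge\sigma\operatorname{dist}(y,\Gamma^*)^2\quad\text{for some }\sigma>0\text{ and all }y\in\Sigma\text{ near }\Gamma^*.$$

## 3. The algorithm without fractional step

**Algorithm 3.1.** Let $\alpha_k>0$.

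1. Choose $y_0\in\Sigma$ and $\lambda_0\in\mathbb R$, with $\lambda_0\ge0$ under (C1). Let $k=0$.
2. Find a saddle point $(x_{k+1},y_{k+1})\in X\times\Sigma$ of
$$y^\top\big(f(x)-\lambda_kg(x)\big)-\alpha_k\|y-y_k\|^2 .$$
3. Set $\lambda_{k+1}=\dfrac{y_{k+1}^\top f(x_{k+1})}{y_{k+1}^\top g(x_{k+1})}$, increase $k$ by one and go to 2.

Under (C1) every $\lambda_k$ is nonnegative, so step 2 is always a convex-concave problem. It is the convex program of [7, Proposition 4.4]. The point $y_{k+1}$ is unique, and our results hold for every choice of $x_{k+1}$. We call the start *standard* if $\lambda_0=c(y_0)$.

We write $t^\pm=\max\{\pm t,0\}$ and

$$d_k=\lambda_{k+1}-\lambda_k,\qquad r_k=y_{k+1}-y_k,\qquad \rho_k=2\alpha_k\|r_k\|^2,$$

$$\beta_k=y_{k+1}^\top g(x_{k+1})\in[\delta,\Delta],\qquad v_k=\phi(\lambda_k,y_{k+1})=\beta_kd_k .$$

The sequence $\{\lambda_k\}$ is bounded, and $\lambda_k\ge c(y_k)$ for $k\ge1$. Optimality of $y_{k+1}$ gives, for all $y\in\Sigma$,

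$$\begin{aligned}\phi(\lambda_k,y)\le y^\top(f-\lambda_kg)(x_{k+1})&\le v_k+2\alpha_k\langle r_k,y-y_{k+1}\rangle\\&\le v_k+\alpha_k\big(\|y-y_k\|^2-\|y-y_{k+1}\|^2\big).\end{aligned}\tag{3.1}$$

Take $y=y_k$ in the first line, and use $v_{k-1}\le y_k^\top(f-\lambda_{k-1}g)(x_{k+1})$. This yields

$$v_k\ \ge\ v_{k-1}+\rho_k-d_{k-1}\,y_k^\top g(x_{k+1})\qquad(k\ge1).\tag{3.2}$$

The sequence $\{\lambda_k\}$ need not be monotone. We follow instead the quantities

$$q_k=\lambda_k-v_k^-/\delta,\qquad w_k=q_k-q_{k-1}+(\kappa-2)d_{k-1}^+ .$$

**Lemma 3.2.** *We have $q_k\le c(y_{k+1})\le\lambda_*$ for $k\ge0$. For $k\ge1$,*

1. *$w_k\ge0$ and $\delta w_k\ge\rho_k-v_k^+$;*
2. *if $v_{k-1}>0$ and $v_k>0$, then $w_k=(\kappa-1)d_{k-1}$.*

*Proof.* By (2.1), $\phi(q_k,y_{k+1})\ge v_k+v_k^-\ge0$. Hence $q_k\le c(y_{k+1})$.

If $v_{k-1}\le0$, (3.2) gives $v_k\ge v_{k-1}+\rho_k-\delta d_{k-1}$. If $v_{k-1}>0$, it gives $v_k\ge\rho_k+(\delta-\Delta)d_{k-1}$. In both cases

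$$\lambda_k+v_k/\delta\ \ge\ q_{k-1}+(2-\kappa)d_{k-1}^++\rho_k/\delta .$$

The left side equals $q_k+v_k^+/\delta$, so $\delta w_k\ge\rho_k-v_k^+$. In particular $w_k\ge0$ when $v_k\le0$.

When $v_k>0$, we have $q_k=\lambda_k\ge q_{k-1}+d_{k-1}^+$, with equality if $v_{k-1}>0$. This proves the remaining assertions. $\square$

**Lemma 3.3.** *Suppose that $\sum1/\alpha_k=\infty$ and that $\{\lambda_k\}$ converges. Then $\lambda_k\to\lambda_*$ and $\operatorname{dist}(y_k,\Gamma^*)\to0$. If $\{\alpha_k\}$ is bounded, every cluster point of $\{x_k\}$ solves $(P)$.*

*Proof.* We have $v_k\to0$, so $\lim\lambda_k=\lim q_k\le\lambda_*$. Suppose that this inequality is strict, and take $y_*\in\Gamma^*$. By (2.1) and (3.1), there is $\epsilon>0$ such that

$$\epsilon/\alpha_k\le\|y_*-y_k\|^2-\|y_*-y_{k+1}\|^2$$

for all large $k$. Summation gives a contradiction. Thus $\lambda_k\to\lambda_*$, and $c(y_k)\to\lambda_*$ by Lemma 3.2.

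Finally, $\rho_k\to0$ by (3.2). Taking $y=e_i$ in (3.1) gives $(f_i-\lambda_kg_i)(x_{k+1})\le v_k+2\sqrt{\alpha_k\rho_k}$. The right side tends to $0$ if $\{\alpha_k\}$ is bounded. $\square$

## 4. Convergence of Algorithm 3.1

### 4.1. The case $\kappa\le2$

**Theorem 4.1.** *Assume that $\kappa\le2$, $\inf\alpha_k>0$ and $\sum1/\alpha_k=\infty$. Then, from every start, $\lambda_k\to\lambda_*$ and $\operatorname{dist}(y_k,\Gamma^*)\to0$. If $\{\alpha_k\}$ is bounded, every cluster point of $\{x_k\}$ solves $(P)$.*

*Proof.* By Lemma 3.2,

$$q_k-q_{k-1}=w_k+(2-\kappa)d_{k-1}^+\ge0,\tag{4.1}$$

so $\{q_k\}$ converges. The two cases in the proof of that lemma, together with $\beta_k\le\Delta\le2\delta$, also give

$$v_{k+1}^-\le\tfrac12v_k^-+\delta d_k^+.\tag{4.2}$$

We claim that $d_k^+\to0$. Otherwise, there are $\epsilon>0$ and infinitely many $k$ with $d_k\ge\epsilon$. For such $k$, (2.1) gives

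$$c(y_{k+1})\ge\lambda_k+v_k/\Delta\ge q_k+\epsilon/2 .$$

Let $j>k$ be the first index with $v_j>-\delta\epsilon/4$. By (4.2), it exists and $j-k$ is bounded independently of $k$. For $k<i<j$ we have $v_i<0$, so $\rho_i\le\delta w_i\le\delta(q_i-q_{i-1})$. Hence $\|y_j-y_{k+1}\|\to0$ along the subsequence. Since $c$ is uniformly continuous,

$$q_j\ge\lambda_j-\epsilon/4\ge c(y_j)-\epsilon/4\ge q_k+\epsilon/4-o(1).$$

This contradicts the convergence of $\{q_k\}$ and proves the claim.

Now (4.2) gives $v_k^-\to0$. Thus $\lambda_k=q_k+v_k^-/\delta$ converges, and Lemma 3.3 applies. $\square$

Multiplying $f_i$ and $g_i$ by the same positive constant does not change $(P)$. So the condition $\kappa\le2$ can be arranged whenever each denominator varies over $X$ by a factor of at most $2$.

**Proposition 4.2.** *Let $\kappa<2$ and $\alpha_k=\alpha$. Then $|\lambda_k-\lambda_*|$ and $\lambda_*-c(y_k)$ are $O(1/k)$. Under $(H)$, they tend to zero R-linearly, for every $\alpha>0$.*

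*Proof.* Let $a_k=\lambda_*-q_k$. By (4.1) and (4.2),

$$\sum_{j\ge k}d_j^+\le\frac{a_k}{2-\kappa},\qquad \sum_{j\ge k}v_j^-\le2v_k^-+2\delta\sum_{j\ge k}d_j^+ .$$

Let $y_*$ be the point of $\Gamma^*$ nearest to $y_k$. By (2.1), $\phi(\lambda_j,y_*)\ge\delta a_j-\kappa v_j^-$. Summing (3.1) over $j\ge k$, we obtain, with $C$ independent of $k$,

$$\sum_{j\ge k}(a_j+v_j^-)\le C\big(a_k+v_k^-+\operatorname{dist}(y_k,\Gamma^*)^2\big).$$

Since $\{a_k\}$ is nonincreasing and summable, $a_k=O(1/k)$. Then $d_k^+=O(1/k)$, and $v_k^-=O(1/k)$ by (4.2).

Under $(H)$, for large $k$ we have $\sigma\operatorname{dist}(y_k,\Gamma^*)^2\le\Delta(\lambda_*-c(y_k))\le\Delta a_{k-1}$. So $Z_k=a_{k-1}+v_k^-$ satisfies $\sum_{j\ge k}Z_j\le C'Z_k$, and these tail sums decrease geometrically.

Both assertions follow from $|\lambda_k-\lambda_*|\le a_k+v_k^-/\delta$ and $\lambda_*-c(y_{k+1})\le a_k$. $\square$

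### 4.2. The case $2<\kappa\le5/2$

Now $q_k$ may decrease after a step with $d_{k-1}>0$. We show that, under strong regularization, such steps are paid for by the gains $w_k$.

**Theorem 4.3.** *Let $2<\kappa\le5/2$, use the standard start, and put $G=\lambda_*-c(y_0)$. If $\alpha_k=\alpha\ge10^6\,m\,\delta\,G$, then all the conclusions of Theorem 4.1 hold.*

*Proof.* Dividing $f$, $g$ and $\alpha$ by $\delta$ does not change the iterates, so let $\delta=1$. Since $\phi(\lambda_0,y_0)=0$, we have $v_0\ge\rho_0$ and $q_0=\lambda_0$. Hence Lemma 3.2(1) also holds at $k=0$ if we set $w_0=0$.

Let $V_N=\sum_{k<N}d_k^+$. From $q_N-\lambda_0=\sum_{k\le N}w_k-(\kappa-2)V_N$ and $q_N\le\min\{\lambda_N,\lambda_*\}$, we get

$$\sum_{k\le N}w_k\le G+(\kappa-2)V_N,\qquad \lambda_N\ge\lambda_0-\tfrac12V_N .\tag{4.3}$$

It follows that

$$\sum_{k<N}|d_k|\le\tfrac52V_N,\qquad \rho_k\le v_k^++w_k\le G+3V_N\quad(k<N).\tag{4.4}$$

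The entries of $r_k$ sum to zero, and those of $g(x)$ lie in $[1,5/2]$. Therefore, for $x\in X$ and $k\ge1$,

$$|d_{k-1}\,r_k^\top g(x)|\le\omega_k:=\tfrac34|d_{k-1}|\sqrt{m\rho_k/(2\alpha)} .$$

Apply (3.1) at step $k-1$ with $y=y_{k+1}$. Since $v_k\le y_{k+1}^\top(f-\lambda_kg)(x_k)$, we obtain

$$v_k\le2\alpha\langle r_{k-1},r_k\rangle-d_{k-1}r_k^\top g(x_k).$$

This inequality and (3.2) give

$$2v_k\le\rho_{k-1}+\rho_k+2\omega_k,\qquad \rho_k\le v_k-v_{k-1}+\beta_kd_{k-1}+\omega_k .\tag{4.5}$$

Consider an index $k\ge1$ with $v_k>0$. There are three cases.

- If $v_{k+1}>0$, then $d_k=w_{k+1}/(\kappa-1)$ by Lemma 3.2(2).
- If $v_{k+1}\le0$ and $v_{k-1}\le0$, then $\rho_{k-1}\le w_{k-1}$ and $\rho_k\le v_k+w_k$. By (4.5), $d_k\le v_k\le w_{k-1}+w_k+2\omega_k$.
- If $v_{k+1}\le0$ and $v_{k-1}>0$, then $\rho_{k-1}\le v_{k-1}+w_{k-1}$. By (4.5), $v_k\le\beta_kd_{k-1}+w_{k-1}+3\omega_k$. Thus $d_k\le w_k/(\kappa-1)+w_{k-1}+3\omega_k$.

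Add these bounds for $1\le k<N$. A given $w_j$ occurs at most once through the first case, with coefficient $1/(\kappa-1)$. It occurs at most once through the other two cases, with coefficient at most $1$, because two consecutive indices cannot both fall under them. Since $d_0\le v_0\le\kappa G$, (4.3) gives

$$V_N\le\kappa G+\frac{\kappa}{\kappa-1}\big(G+(\kappa-2)V_N\big)+3\sum_{k=1}^{N-1}\omega_k .$$

Here $\kappa(\kappa-2)/(\kappa-1)\le5/6$ and $\kappa+\kappa/(\kappa-1)\le9/2$. Using (4.4), we arrive at

$$V_N\le27G+24\,V_N\sqrt{m(G+3V_N)/\alpha}.\tag{4.6}$$

We prove $V_N\le54G$ by induction, starting from $V_0=0$. If it holds for $N$, then (2.1) and (4.3) give

$$d_N^+\le v_N^+\le\kappa(\lambda_*-\lambda_N)^+\le70G .$$

So $V_{N+1}\le124G$. As $24\sqrt{373/10^6}<1/2$, inequality (4.6) at $N+1$ gives $V_{N+1}\le54G$.

By (4.4), $\sum|d_k|<\infty$, and Lemma 3.3 applies. $\square$

## 5. Problems on which Algorithm 3.1 cycles

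We first show that the constant $2$ in Theorem 4.1 cannot be increased.

**Theorem 5.1.** *Let $\kappa>2$, $\alpha>0$ and $M\ge4\alpha/\min\{1,\kappa-2\}$. Consider the linear problem on $X=[0,1]$ given by*

$$f_1=-Mx,\qquad g_1=1,\qquad f_2=M(1-x),\qquad g_2=1+(\kappa-1)x,$$

*for which $\lambda_*=0$. Suppose that $\alpha_k\le\alpha$ for all $k$ and that $|\lambda_0|\ge(M+4\alpha)/(\kappa-1)$. Then, for every $y_0$, the values $\lambda_1,\lambda_2,\dots$ alternate between $M$ and $-M$. This includes the standard start $y_0=e_1$, $\lambda_0=-M$.*

*Proof.* Put $h=f-\lambda_kg$. The maximum over $\Sigma$ of $y^\top h(x)-\alpha_k\|y-y_k\|^2$ is attained at $e_i$ as soon as $h_i(x)$ exceeds the other component by at least $4\alpha$. Let $\ell\ge(M+4\alpha)/(\kappa-1)$.

If $\lambda_k=-\ell$, then $h_2$ is strictly increasing and $h_2(0)-h_1(0)=M\ge4\alpha$. So $(0,e_2)$ is the unique saddle point, and $\lambda_{k+1}=M$.

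If $\lambda_k=\ell$, then $h_1$ is strictly decreasing and $h_1(1)-h_2(1)=(\kappa-1)\ell-M\ge4\alpha$. So $(1,e_1)$ is the unique saddle point, and $\lambda_{k+1}=-M$.

Finally, $M\ge(M+4\alpha)/(\kappa-1)$ by the choice of $M$. $\square$

In this example the regularization is too weak to matter. In the next one it is the cause of the failure. For $m=2$ we write

$$y=\Big(\frac{1+t}2,\frac{1-t}2\Big),\quad t\in[-1,1],\qquad\text{so that}\quad\|y-y_k\|^2=\tfrac12(t-t_k)^2.$$

**Theorem 5.2.** *Let $L\ge20$ and $t_*=1-1/L$. Let $X\subset\mathbb R^2$ be the convex hull of*

$$p^1=(1,1),\qquad p^2=(-4,2L),\qquad p^3=(1,L),\qquad p^4=(2,2).$$

*For $x=(\xi,\zeta)$, let $f_1=(1-t_*)\xi$, $f_2=-(1+t_*)\xi$ and $g_1=g_2=\zeta$, so that $\kappa=2L$ and $\lambda_*=0$. Let $\alpha_k=\alpha\ge L$, and use the standard start with $t_0<t_*$. If the fractional part $z$ of $\alpha(t_*-t_0)$ satisfies*

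$$\frac3L<z<\frac{L-15}{L+5},\tag{5.1}$$

*then Algorithm 3.1 enters a cycle of period four in which no $\lambda_k$, $x_k$ or $y_k$ is optimal. These $t_0$ form a nonempty open set, which occupies a proportion at least $1-25/L$ of $[-1,1]$.*

*Proof.* We have $y^\top f(x)=(t-t_*)\xi$. Put $s=\alpha(t-t_*)$ and $\mu=\alpha\lambda$. After multiplication by $\alpha$, the function in step 2 becomes

$$s\xi-\mu_k\zeta-\tfrac12(s-s_k)^2.$$

Let $p=(\xi,\zeta)$ be a vertex and put $s'=s_k+\xi$. Suppose that $s'$ corresponds to a point of $\Sigma$, and that $p$ is the only vertex minimizing the linear form with coefficients $(s',-\mu_k)$. Then $(p,s')$ is the unique saddle point, and $\mu_{k+1}=s'\xi/\zeta$.

The table gives this linear form at the four vertices, for four kinds of states. In the first row, $b\ge z$.

| $(s_k,\mu_k)$ | $s'$ | at $p^1$ | at $p^2$ | at $p^3$ | at $p^4$ |
|---|---|---|---|---|---|
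| $(-b,\,-b)$ | $1-b$ | $1$ | $(2L+4)b-4$ | $1+(L-1)b$ | $2$ |
| $(1-z,\,1-z)$ | $-3-z$ | $-4$ | $4(3+z)-2L(1-z)$ | $-3-z-L(1-z)$ | $-8$ |
| $\big(-3-z,\,\frac{2(3+z)}L\big)$ | $-2-z$ | $-2-z-\frac{2(3+z)}L$ | $-4$ | $-8-3z$ | $-4-2z-\frac{4(3+z)}L$ |
| $\big(-2-z,\,-\frac{2+z}L\big)$ | $-z$ | $-z+\frac{2+z}L$ | $4+6z$ | $2$ | $2\big(-z+\frac{2+z}L\big)$ |

In row $j$, the strict minimum is at $p^j$. For rows 1 and 4 this follows from $z>3/L$. For row 2 it follows from $L(1-z)>5(3+z)$, which is the second inequality in (5.1). For row 3 it follows from $L\ge20$.

Thus row 1 leads to the state $(1-b,1-b)$. Rows 2 and 3 each lead to the next row, and row 4 leads to $(-z,-z)$.

Since $\max_X\xi/\zeta=1$, the standard start has $\mu_0=s_0$. The algorithm repeats row 1 until $b=z$, and then runs through the four rows forever. All values of $s$ lie between $\min\{s_0,-4\}$ and $1$, so they correspond to points of $\Sigma$ because $\alpha\ge L$. In the cycle, $\mu$, $s$ and $\xi$ are nonzero, so nothing is optimal.

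The interval (5.1) is nonempty, and its complement in $[0,1]$ has length at most $23/L$. The excluded $t_0$ therefore have measure at most $1/L+(2+1/\alpha)\,23/L\le50/L$. $\square$

The two ratios in Theorem 5.2 share their denominator. For $\alpha=0$, Algorithm 3.1 is therefore Dinkelbach's method for the single ratio $\max\{f_1,f_2\}/\zeta$, and it converges.

To summarize, consider all problems with $m$ ratios and $1\le g_i\le\kappa$, together with all standard starts satisfying $\lambda_*-c(y_0)\le1$. Let $\alpha_*(m,\kappa)$ be the infimum of the numbers $\bar\alpha>0$ such that every constant parameter $\alpha\ge\bar\alpha$ gives $\lambda_k\to\lambda_*$ in all these cases.

**Corollary 5.3.** *Let $m\ge2$. Then $\alpha_*(m,\kappa)=0$ if and only if $\kappa\le2$. Moreover,*

$$\frac{\kappa-2}{12}\,m\le\alpha_*(m,\kappa)\le10^6\,m\quad\text{if }2<\kappa\le\tfrac52,\qquad\qquad\alpha_*(m,\kappa)=\infty\quad\text{if }\kappa\ge40.$$

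*Proof.* The upper bounds are Theorems 4.1 and 4.3.

For the lower bounds, we may add ratios with $f_i=-R$, $g_i=1$ and zero initial weight. For large $R$, (3.1) remains valid at the new vertices of $\Sigma$, so the iterates are unchanged.

Take $M=1$ in Theorem 5.1 and repeat each ratio $\nu=\lfloor m/2\rfloor\ge m/3$ times. Start from the uniform weights on the copies of the first ratio. By symmetry, the iteration is that of the original problem with $\alpha/\nu$ in place of $\alpha$. Hence it cycles whenever $\alpha\le\nu\min\{1,\kappa-2\}/4$.

The last assertion follows from Theorem 5.2 with $L=20$ and $t_0=t_*-z/\alpha$. $\square$

## 6. Rate of convergence for linear problems

In this section $\kappa$ is arbitrary and $\alpha_k=\alpha>0$. We put $E_k=|\lambda_k-\lambda_*|$ and $D_k=\operatorname{dist}(y_k,\Gamma^*)$. The letter $C$ denotes constants depending only on the problem and on $\alpha$.

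**Lemma 6.1.** *For every linear problem there are $\epsilon_0>0$ and $C\ge1$ such that $E_k+D_k\le\epsilon_0$ implies*

$$\|r_k\|\le C(E_k+D_k),\qquad D_{k+1}\le CE_k,\qquad E_{k+1}\le CE_k(E_k+D_k).$$

*Proof.* Let $h=f-\lambda_*g$, and let $X^*=\{x\in X:h(x)\le0\}$ be the solution set of $(P)$. The function $\phi(\lambda_*,\cdot)$ is a minimum of finitely many linear functions. So Hoffman's error bound for linear inequalities [10] gives $\gamma>0$ such that, on $X$ and $\Sigma$,

$$\gamma\operatorname{dist}(x,X^*)\le\max_ih_i(x),\qquad\gamma\operatorname{dist}(y,\Gamma^*)\le-\phi(\lambda_*,y).\tag{6.1}$$

*First inequality.* We use a polyhedrality argument in the manner of Robinson [12]. For $(p,z)\in\mathbb R^n\times\mathbb R^m$, let $Y(p,z)$ be the unique $y$-component of the saddle points on $X\times\Sigma$ of

$$y^\top h(x)+p^\top x-\alpha\|y-z\|^2.$$

The saddle conditions require affine expressions in $(p,z,x,y)$ to lie in the normal cones of two polytopes. Hence the graph of $Y$ is a finite union of polyhedra. Being single-valued, $Y$ is affine on each of finitely many closed polyhedra covering the space. It is therefore globally Lipschitz.

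Write $g(x)=Bx+g(0)$ and $\eta=\lambda_*-\lambda_k$. The saddle conditions of step 2 say that

$$y_{k+1}=Y\Big(\eta B^\top y_{k+1},\ y_k+\frac{\eta}{2\alpha}\,g(x_{k+1})\Big).$$

If $\bar y$ is the point of $\Gamma^*$ nearest to $y_k$, then $Y(0,\bar y)=\bar y$. Thus $\|y_{k+1}-\bar y\|\le C(E_k+D_k)$, and the first inequality follows.

*Second inequality.* Put $(x,y)=(x_{k+1},y_{k+1})$, and let $\hat x\in X^*$ and $\hat y\in\Gamma^*$ be the points nearest to $x$ and $y$. By (2.1) and (6.1),

$$\phi(\lambda_k,\hat y)\ge-\Delta E_k,\qquad v_k\le\Delta E_k-\gamma D_{k+1}.$$

So (3.1) at $\hat y$ gives $(\gamma-2\alpha\|r_k\|)D_{k+1}\le2\Delta E_k$. For small $\epsilon_0$, this proves the second inequality.

*Third inequality.* By (3.1) at the vertices of $\Sigma$, we have $h_i(x)\le2\Delta E_k+2\sqrt2\,\alpha\|r_k\|$. Hence $\|x-\hat x\|\le C(E_k+D_k)$ by (6.1).

Since $x$ minimizes $y^\top(h+\eta g)$ and $h(\hat x)\le0$,

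$$y^\top h(x)\le\eta\,y^\top\big(g(\hat x)-g(x)\big)\le CE_k(E_k+D_k).$$

Since $\hat y^\top h(x)\ge0$, (3.1) at $\hat y$ gives

$$y^\top h(x)\ge\eta\,(\hat y-y)^\top g(x)-2\alpha\|r_k\|D_{k+1}\ge-CE_k(E_k+D_k).$$

It remains to observe that $y^\top h(x)=\beta_k(\lambda_{k+1}-\lambda_*)$. $\square$

**Theorem 6.2.** *For every linear problem and every $\alpha>0$, there are $\epsilon>0$ and $C$ such that $E_0+D_0\le\epsilon$ implies*

$$E_{k+1}\le\tfrac12E_k\quad(k\ge0),\qquad E_{k+1}\le CE_kE_{k-1}\quad(k\ge1).$$

*In that case $\lambda_k\to\lambda_*$ with R-order at least $(1+\sqrt5)/2$, and $\{y_k\}$ converges to a point of $\Gamma^*$. If $\kappa\le2$, the last two conclusions hold from every start.*

*Proof.* With the constants of Lemma 6.1, choose $\epsilon$ such that $(1+C)\epsilon\le\epsilon_0$ and $4C^2\epsilon\le1$. By induction, $E_k\le\epsilon$, $D_k\le C\epsilon$ and $E_{k+1}\le E_k/2$. For $k\ge1$,

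$$E_{k+1}\le CE_k(E_k+CE_{k-1})\le2C^2E_kE_{k-1}.$$

Thus $2C^2E_k\le2^{-F_k}$, where $F_0=F_1=1$ and $F_{k+1}=F_k+F_{k-1}$. This gives the order.

Lemma 6.1 also gives

$$|d_k|+\|r_k\|\le C'2^{-k}(E_0+D_0),\tag{6.2}$$

so $\{y_k\}$ converges, and its limit lies in $\Gamma^*$ because $D_k\to0$. The last assertion follows from Theorem 4.1. $\square$

The next example shows that this order cannot be improved. It also shows that the linear rate in [7, Theorem 5.14] cannot be replaced by a superlinear one.

**Example 6.3.** Let $X=[-1,1]$, $f_1=x$, $f_2=-x$ and $g_1=g_2=3+x$. Then $\lambda_*=0$ and $\kappa=2$. Fix $\alpha>0$, and use the standard start with $t_0<0$ and $|t_0|\le\min\{1/2,1/(2\alpha)\}$.

The function in step 2 is $(t-\lambda_k)x-3\lambda_k-\frac\alpha2(t-t_k)^2$. As long as $|\lambda_k|<1$ and $\alpha|\lambda_k-t_k|\le1$, its unique saddle point is

$$t_{k+1}=\lambda_k,\qquad x_{k+1}=\alpha(\lambda_k-t_k).$$

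These conditions persist in both algorithms, because in both the modulus of the parameter is at least halved at each step.

For $t<0$ we have $c(y)=t/4$. So Algorithm 2.1 gives exactly $c_{k+1}=c_k/4$.

Algorithm 3.1 gives, for $k\ge1$,

$$\lambda_{k+1}=\frac{\alpha\lambda_k(\lambda_k-\lambda_{k-1})}{3+\alpha(\lambda_k-\lambda_{k-1})}.$$

No $\lambda_k$ vanishes, and $\lambda_{k+1}/(\lambda_k\lambda_{k-1})\to-\alpha/3$. Hence $\log|\lambda_{k+1}|/\log|\lambda_k|\to(1+\sqrt5)/2$.

For $\kappa>2$, the two algorithms can be combined. Run Algorithm 2.1 with a fixed $\alpha$. After each computation of $c_k$, launch Algorithm 3.1 from $(c_k,y_k)$. Abandon this run at its first step $j$ with $|d_j|+\|r_j\|>2^{-j}$, and then resume Algorithm 2.1 where it stopped.

**Corollary 6.4.** *On every linear problem and from every start, this procedure solves only finitely many fractional programs. Its final run converges to $\lambda_*$ with R-order at least $(1+\sqrt5)/2$.*

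*Proof.* If every run were abandoned, the convergence of Algorithm 2.1 would make $E_0+D_0$ arbitrarily small for late runs. By (6.2), such a run is never abandoned, which is a contradiction.

In a run that is never abandoned, $\sum|d_j|<\infty$. Lemma 3.3 and Theorem 6.2 then apply. $\square$

## 7. Conclusion and perspectives

The fractional step of [7] secures convergence for all denominators, but it can hold the rate down to a linear one. Replacing it by the primal-dual quotient is safe for all problems and all $\alpha>0$ exactly when $\Delta\le2\delta$. On linear problems the replacement has local order at least $(1+\sqrt5)/2$, and this bound is attained.

We have not located the value of $\kappa$ at which $\alpha_*(m,\kappa)$ becomes infinite; we only know that it lies between $5/2$ and $40$. The constant $10^6$ was not optimized, and inexact subproblems were not treated. Our negative results concern the quotient update, and do not exclude other ways of avoiding the fractional step.
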